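# Minimax Bounds for Gradient-Based Reinforcement Learning When Only the Rewards Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the gradient of the average reward of a controlled Partially Observable Markov Decision Process (POMDP) from one sample path. Bartlett and Baxter bounded the error of the GPOMDP algorithm using mixing times. We ask whether it is enough for the *expected rewards* to forget the start state. Suppose that, for every policy in the class, changing the start state changes the expected $k$-step return by at most $H(k)$, where $H$ is concave. We show that the gradient can be estimated uniformly over all such POMDPs if and only if $\sum_k H(k)k^{-3/2}<\infty$. For every such $H$ and every path length $n$, we find the minimax error up to absolute constants, and show that GPOMDP with a baseline attains it. For bounded $H$ the rate is $n^{-1/4}$. In that case we also show that the curvature of the average reward grows at most logarithmically with the mixing time, and that the logarithm is necessary.

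## 1 INTRODUCTION

An agent acting in a large environment cannot expect the whole environment to reach equilibrium while it learns. It is more reasonable to hope that the agent's starting position has little lasting effect on what it earns. This paper determines how well a performance gradient can be estimated under this weaker hypothesis.

We model the environment as a POMDP with finitely many states, observations and controls. In state $X_t$, the agent receives a reward $R_t=r(X_t)$ and a random observation $Y_t$. It chooses the control $U_t=u$ with probability $\mu_u(\theta,Y_t)$, where $\theta\in\mathbb R^d$. The pair $(X_t,U_t)$ determines the distribution of $X_{t+1}$. For each $\theta$ the states form a Markov chain, with transition matrix $P=P(\theta)$. The expected $k$-step return from state $x$ and the average reward are

$$V_k(x)=\mathbf E_x\sum_{t=0}^{k-1}R_t,\qquad \eta=\lim_{k\to\infty}\frac{V_k(x)}k .$$

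The aim is to estimate $\nabla\eta(\theta)$ from $n$ steps of experience.

The GPOMDP algorithm [3], which builds on Williams' REINFORCE [20], correlates each reward with an exponentially discounted sum of the past scores $\nabla_t=\nabla\ln\mu_{U_t}(\theta,Y_t)$. Bartlett and Baxter [1] bounded its approximation error using a mixing time of the state sequence. They bounded its estimation error using the mixing time of the process $S_t^k=(\nabla_t,R_{t+1},\dots,R_{t+k})$. They pointed out that $S^k_t$ can mix much faster than the state, and also that rapid mixing of the rewards does not imply rapid mixing of $S^k_t$. This raises a question. *Is a condition on the rewards alone nevertheless enough to estimate the gradient, and if so, at what rate?*

The later analyses that we know of all constrain the motion of the state. Those of GPOMDP and related likelihood ratio estimates [9, 8, 11] assume that it converges geometrically. Lee and Ryu [14] allow several recurrent classes, but they observe the state, use a simulator, and obtain bounds involving hitting times and the number of states. Smoothness bounds for $\eta$ are similar. For tabular policies, Kumar et al. [13] give a bound that is cubic in a mixing constant. For general policy classes, Ganesh, Mondal and Aggarwal [7] use mixing to prove approximate smoothness. Lower bounds are known for off-policy evaluation in mixing POMDPs [10] and for gradient estimation in linear systems [21].

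Conditions on rewards alone are familiar elsewhere in reinforcement learning. Examples are the return mixing time [12], the span of the bias vector [2] and the reward averaging time [6]. They make $\eta$ easy to estimate. The difficulty with $\nabla\eta$ is that it is the stationary mean of a *different* function of the state, about which these conditions seem to say nothing.

We show that they do control that function, provided they also hold for nearby policies. Suppose that $|V_k(x)-V_k(x')|\le H(k)$ for all $k,x,x'$ and $\theta$, and define

$$T(m)=\int_m^\infty \frac{H(t)}{t^{3/2}}\,dt .$$

Ignoring a scale factor determined by the policy class, the minimax error is of the order

$$\rho_n=\min_{2\le m\le n}\left(T(m)+T(1)\sqrt{\frac mn}\right). \tag{1}$$

It is achieved by GPOMDP with discount factor $1-1/m$, when the empirical average reward is used as a baseline. The upper bound involves no mixing time, and depends on neither the number of states nor $d$. The lower bound holds even for procedures that see the state and have a simulator. If $T(1)=\infty$, the minimax error is infinite for every $n$.

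The most familiar case is $H(k)=\min(k,\tau)$, which corresponds to bias vectors of span $O(\tau)$. Then (1) is of the order

$$\tau^{3/4}n^{-1/4}.$$

In this case we also show that $\nabla\eta$ is Lipschitz up to a logarithmic factor, and that $\|\nabla^2\eta\|=O(\tau\ln(e+t_{\rm mix}/\tau))$, where $t_{\rm mix}$ is the mixing time of the state.

The condition $T(1)<\infty$ is a uniform version of the Maxwell–Woodroofe condition for the central limit theorem [15], and our bound on sums of rewards follows the dyadic method of [17, 18]. The main new step is an inequality of Bernstein type (Lemma 8): each differentiation in $\theta$ multiplies the bound on the span of $V_k$ by only $O(\sqrt k)$. Its proof borrows the device of interpolation and absorption from Schauder estimates, and we apply it as in Bernstein's inverse theorem of approximation theory [5].

Section 2 gives the assumptions and some preliminary results, and Section 3 describes the algorithm. Sections 4 and 5 prove the upper bound, and Section 6 proves the lower bound. Section 7 concerns the smoothness of $\eta$.

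## 2 ASSUMPTIONS, NOTATION AND PRELIMINARY RESULTS

Throughout, $c$ denotes a positive absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. We call $1,2,4,\dots$ *dyadic*. For a function $f$ of the state, $\operatorname{sp}(f)=\max f-\min f$. The symbol $\partial$ denotes differentiation in $\theta$ along a fixed but arbitrary unit vector. We write $\mathcal F_t$ for the history up to and including $X_t$.

**Assumption 1.** *The probabilities $\mu_u(\theta,y)$ are positive and three times continuously differentiable on $\mathbb R^d$. There is a $B>0$ such that, in every direction, $|\partial^j\mu_u(\theta,y)|\le B^j\mu_u(\theta,y)$ for $j=1,2,3$.*

This asks for two more derivatives than [1]. It holds for softmax policies with bounded features. All of our examples use the *logistic policy*, which ignores its observations and has $d=1$, controls $u=\pm1$, and $\mu_u(\theta)=1/(1+e^{-Bu\theta})$. It satisfies Assumption 1, and its controls are i.i.d. with mean $\tanh(B\theta/2)$.

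**Definition 2.** *A* profile *is a concave, nondecreasing function $H$ on $[0,\infty)$ with $H(0)=0$ and $H(1)>0$. We write $\sigma=T(1)$.*

**Assumption 3.** *For all $\theta$ and all $k\ge1$, $\operatorname{sp}(V_k)\le H(k)$, where $H$ is a profile.*

Concavity costs at most a factor of two. Indeed, the Markov property gives

$$V_{k+j}=V_k+P^kV_j, \tag{2}$$

so $h(k)=\max_{j\le k}\sup_\theta\operatorname{sp}(V_j)$ is nondecreasing and subadditive. Hence $h(j)\le(1+j/k)h(k)$, and the least concave majorant of $h$ is at most $2h$ at the integers.

Assumption 3 does not imply that $S_t^k$ mixes rapidly. Under the logistic policy, let a hidden bit that flips with probability $\varepsilon$ decide whether $R_t=U_{t-1}$ or $R_t=U_{t-2}$. The assumption holds with $H(t)=2\min(t,2)$, but the mixing time of $S^k_t$ is unbounded as $\varepsilon\to0$.

It is essential that the assumption covers more than one policy. Let $R_t=\chi_tU_{t-1}$, where $\chi_t=\pm1$ is an autonomous two-state chain started at $+1$. At $\theta=0$ the rewards $R_1,R_2,\dots$ are i.i.d. But $\eta'(0)$ is $B/2$ times the stationary mean of $\chi_t$, which cannot be estimated if flips are sufficiently rare. A neighbourhood of the current policy does suffice (see Section 5).

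**Lemma 4.** *If $\sigma<\infty$, then $T(m)$ is nonincreasing, $\sqrt m\,T(m)$ is nondecreasing, and*

$$\frac{H(m)}{\sqrt m}\le \frac{T(m)}2,\qquad \sum_{i\ge0}\frac{H(2^im)}{\sqrt{2^im}}\le 2T(m).$$

*If Assumption 3 also holds, then $\eta$ exists, is independent of the start state, and satisfies $|V_k(x)-k\eta|\le H(k)$.*

*Proof.* We have $\sqrt m\,T(m)=\int_1^\infty H(mt)t^{-3/2}dt$, which is nondecreasing and at least $2H(m)$. The bound on the sum follows from $\int_k^{2k}t^{-3/2}dt\ge1/(2\sqrt k)$. Any stationary distribution $\pi$ has $\pi'V_k=k\pi'r$, so $|V_k(x)-k\pi'r|\le H(k)=o(k)$. □

In particular, we do not need ergodicity. The next lemma is a standard likelihood ratio calculation. In it, $\partial^jP^k$ means $\partial^j(P^k)$.

**Lemma 5.** *Let $(c_1,c_2,c_3)=(1,3,13)$. Under Assumption 1, for $j=1,2,3$, every row of $\partial^jP^k$ has sum zero and $\ell_1$ norm at most $c_j(B\sqrt k)^j$. Consequently, both the span and the maximum absolute value of $(\partial^jP^k)f$ are at most $c_j(B\sqrt k)^j\operatorname{sp}(f)$.*

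*Proof.* Rescale $\theta$ so that $B=1$. Let $\Lambda_k=\prod_{t<k}\mu_{U_t}(\theta,Y_t)$ and $M_k^{(j)}=\partial^j\Lambda_k/\Lambda_k$. Then $(\partial^jP^k)f(x)=\mathbf E_x[M^{(j)}_kf(X_k)]$, so it suffices to bound $\|M_k^{(j)}\|_{L^2}$. By Leibniz's rule,

$$M^{(j)}_{t+1}-M^{(j)}_t=\sum_{i=1}^j\binom ji\frac{\partial^i\mu_{U_t}(\theta,Y_t)}{\mu_{U_t}(\theta,Y_t)}M_t^{(j-i)} .$$

The ratios are bounded by one and have mean zero given $\mathcal F_t$, so these increments are orthogonal. For $j=1,2,3$ in turn, we obtain the bounds $\sqrt k$, then $\sqrt k(2\sqrt k+1)\le3k$, and then $\sqrt k(9k+3\sqrt k+1)\le13k^{3/2}$. □

We need the following classical inequality (see [5]), for which we have rounded up the constants.

**Theorem 6 (Landau–Kolmogorov Inequality).** *If $f\in C^3(\mathbb R)$ and both $f$ and $f'''$ are bounded, then for $j=1,2$,*

$$\|f^{(j)}\|_\infty\le2\,\|f\|_\infty^{1-j/3}\,\|f'''\|_\infty^{j/3}.$$

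## 3 THE GPOMDP ALGORITHM WITH A BASELINE

Algorithm 1 is GPOMDP with the empirical average reward subtracted from each reward. The use of the average reward as a baseline for GPOMDP is due to Weaver and Tao [19].

---

**Algorithm 1** GPOMDP with a baseline.

**Given:** a path length $n$, a time constant $m\in[2,n]$, and an arbitrary, unknown start state.

1. Set $\beta=1-1/m$ and $z_0=0$.
2. For $t=0,\dots,n-1$: observe $R_t$ and $Y_t$, draw $U_t$ from $\mu(\theta,Y_t)$, and set $z_{t+1}=\beta z_t+\nabla_t$.
3. With $\bar R=\frac1n\sum_{t<n}R_t$ and $\bar z=\frac1n\sum_{t<n}z_t$, return
$$\Delta=\frac1n\sum_{t<n}z_tR_t-\bar R\,\bar z .$$

---

The algorithm stores $O(d)$ numbers and has no waiting phase. The estimate without a baseline is $\Delta+\bar R\bar z$. For an ergodic chain, it converges almost surely to a vector $\nabla_\beta\eta$ [3].

The analysis in [1] compares the estimate with $\nabla_\beta\eta$, and then $\nabla_\beta\eta$ with $\nabla\eta$. In our setting, convergence to $\nabla_\beta\eta$ can be arbitrarily slow, as the hidden bit example shows. Instead, we show that every long piece of the path has nearly the right conditional mean, wherever it starts.

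## 4 APPROXIMATION ERROR

**Theorem 7.** *Under Assumptions 1 and 3, if $\sigma<\infty$ then $\eta$ is continuously differentiable, and for all $\theta$, all states $x$ and all $\ell\ge1$,*

$$\left\|\frac{\nabla V_\ell(x)}{\ell}-\nabla\eta\right\|\le cB\,T(\ell).$$

*In particular, since $\nabla V_1=0$, we have $\|\nabla\eta\|\le cB\sigma$ and $\|\nabla V_\ell(x)\|\le cB\sigma\ell$.*

The proof rests on the following lemma, which shows that if returns forget the start state, then so do their derivatives.

**Lemma 8.** *Under Assumptions 1 and 3, for all $\theta$, all dyadic $k$ and $j=1,2,3$,*

$$\operatorname{sp}(\partial^jV_k)\le 2\,(10B\sqrt k)^j\,H(k).$$

*Proof.* Rescale so that $B=1$, and let $v$ be the direction of differentiation. Fix a dyadic $K$, and define $\lambda\ge0$ by

$$\lambda^3=\max_{k\le K,\ k\text{ dyadic}}\ \sup_\theta\frac{\operatorname{sp}(\partial^3V_k)}{k^{3/2}H(k)} .$$

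This is finite by Lemma 5, because $V_k=\sum_{t<k}P^tr$. Apply Theorem 6 to the difference $V_k(x)-V_k(x')$, viewed as a function on the line $\{\theta+sv:s\in\mathbb R\}$. For dyadic $k\le K$, this gives

$$\operatorname{sp}(\partial V_k)\le2\lambda\sqrt k\,H(k),\qquad \operatorname{sp}(\partial^2V_k)\le2\lambda^2k\,H(k). \tag{3}$$

Differentiating (2) three times,

$$\partial^3V_{2k}=(I+P^k)\,\partial^3V_k+3(\partial P^k)\,\partial^2V_k+3(\partial^2P^k)\,\partial V_k+(\partial^3P^k)\,V_k .$$

A stochastic matrix does not increase spans, so (3) and Lemma 5 imply

$$\operatorname{sp}(\partial^3V_{2k})\le\left(2\lambda^3+6\lambda^2+18\lambda+13\right)k^{3/2}H(k).$$

Divide by $(2k)^{3/2}H(2k)$ and take the supremum over $\theta$ and $2k\le K$. Since $\partial^3V_1=0$ and $H(k)\le H(2k)$, we obtain

$$(2\sqrt2-2)\lambda^3\le6\lambda^2+18\lambda+13 .$$

For $\lambda\ge10$, the right side is at most $0.793\lambda^3$ and the left side exceeds $0.82\lambda^3$. So $\lambda<10$ for every $K$, and (3) completes the proof. □

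This explains the third derivative in Assumption 1. It is the first one for which the growth $2^{j/2}$ of the normalization exceeds the factor 2 contributed by $I+P^k$.

*Proof.* (of Theorem 7) For dyadic $k$, (2) gives

$$\partial V_{2k}-2\,\partial V_k=(P^k-I)\,\partial V_k+(\partial P^k)V_k .$$

Every entry of $(P^k-I)f$ has magnitude at most $\operatorname{sp}(f)$. So Lemmas 5 and 8 show that

$$\left\|\frac{\nabla V_{2k}(x)}{2k}-\frac{\nabla V_k(x)}k\right\|\le \frac{21}2\,\frac{BH(k)}{\sqrt k}.$$

By Lemma 4, $\nabla V_k(x)/k$ converges along dyadic $k$, uniformly in $\theta$. Since $V_k(x)/k\to\eta$, the function $\eta$ is continuously differentiable and the limit is $\nabla\eta$.

Let $e(\ell)=\max_x\|\nabla V_\ell(x)-\ell\nabla\eta\|$, with $e(0)=0$. Summing the last display gives $e(k)\le21BkT(k)$ for dyadic $k$. For $0\le j<k$, differentiating (2) gives

$$e(k+j)\le e(k)+e(j)+B\sqrt k\,H(j)\le e(j)+22BkT(k).$$

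Apply this repeatedly to the binary expansion of $\ell$. Each term $k$ of the expansion satisfies $kT(k)\le\sqrt{k\ell}\,T(\ell)$, and the sum of $\sqrt k$ over these terms is at most $c\sqrt\ell$. □

## 5 CONVERGENCE RATE

We first bound the fluctuations within a single block of the path. Define

$$Z_\ell=\sum_{t<\ell}\nabla_t,\qquad W_\ell=\sum_{t<\ell}(R_t-\eta),\qquad G_\ell=\sum_{t<\ell}Z_t(R_t-\eta).$$

The scores are martingale differences of norm at most $B$, so $\|Z_\ell\|_{L^2}\le B\sqrt\ell$. The likelihood ratio identity $\nabla\mathbf E_xR_t=\mathbf E_x[Z_tR_t]$ gives

$$\mathbf E_xG_\ell=\nabla V_\ell(x). \tag{4}$$

**Lemma 9.** *Under the conditions of Theorem 7, for every start state and every $\ell\ge1$,*

$$\|W_\ell\|_{L^4}\le c\sigma\sqrt\ell,\qquad \|G_\ell\|_{L^2}\le cB\sigma\ell .$$

*Proof.* Let $w(k)$ be the least $w$ such that $\mathbf E_x\exp(\lambda(W_k-\mathbf E_xW_k))\le\exp(\lambda^2w^2/2)$ for all $x$ and all real $\lambda$. Then $w(1)=0$. Writing $W'=W_{2k}-W_k$, we have

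$$W_{2k}-\mathbf E_xW_{2k}=\Big[W_k-\mathbf E_xW_k+W'-\mathbf E(W'|\mathcal F_k)\Big]+\Big[V_k(X_k)-\mathbf E_xV_k(X_k)\Big].$$

Conditioning on $\mathcal F_k$ shows that the first bracket is subgaussian with parameter $\sqrt2\,w(k)$. By Hoeffding's lemma, the second is subgaussian with parameter $H(k)/2$. These parameters are subadditive, by Hölder's inequality, so $w(2k)\le\sqrt2\,w(k)+H(k)/2$.

Lemma 4 now gives $w(k)\le\sigma\sqrt k$ for dyadic $k$, and also $|\mathbf E_xW_k|\le H(k)\le\sigma\sqrt k$. This proves the first bound for dyadic lengths. For general $\ell$, split the sum according to the binary expansion of $\ell$.

Next, let $g(\ell)$ be the maximum of $\|G_\ell\|_{L^2}$ over start states, so that $g(1)=0$. We can write

$$G_{k+j}=G_k+G'+Z_kW',$$

where $G'$ and $W'$ are $G_j$ and $W_j$ computed on the path from time $k$. Conditioning on $\mathcal F_k$ and using the first bound shows that $\|Z_kW'\|_{L^2}\le cB\sigma\sqrt{kj}$. The variable $G'-\mathbf E(G'|\mathcal F_k)$ is orthogonal to $G_k$. Also, $\|\mathbf E(G'|\mathcal F_k)\|\le cB\sigma j$, by (4) and Theorem 7. Hence, for $j\le k$,

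$$g(k+j)\le\sqrt{g(k)^2+g(j)^2}+cB\sigma k .$$

Taking $j=k$ gives $g(k)\le cB\sigma k$ for dyadic $k$, since $\sqrt2<2$. The binary expansion again gives the general case. □

**Theorem 10.** *Under Assumptions 1 and 3, if $\sigma<\infty$ and $2\le m\le n$, then for every $\theta$ and every start state, Algorithm 1 satisfies*

$$\left(\mathbf E\|\Delta-\nabla\eta\|^2\right)^{1/2}\le cB\left(T(m)+\sigma\sqrt{\frac mn}\right).$$

*Proof.* Consider first $\tilde\Delta=\frac1n\sum_{t<n}z_t(R_t-\eta)$. We represent the discounting by random cuts. Independently of each other and of the path, cut each gap between consecutive times in $\{0,\dots,n-1\}$ with probability $1/m$. This gives $J$ blocks, with starting times $t_b$ and lengths $\ell_b$. Let $G^{(b)}$ be $G_{\ell_b}$ computed on the path from time $t_b$.

Times $s<t$ lie in the same block with probability $\beta^{t-s}$, and $z_t=\sum_{s<t}\beta^{t-1-s}\nabla_s$. Therefore

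$$n\beta\tilde\Delta=\mathbf E_{\rm cuts}\sum_bG^{(b)},\qquad \mathbf E_{\rm cuts}\sum_b\ell_b^2=\sum_{s,t<n}\beta^{|t-s|}\le2nm. \tag{5}$$

Fix the cuts. By (4), the variables $G^{(b)}-\nabla V_{\ell_b}(X_{t_b})$ are martingale differences. So Lemma 9 and Theorem 7 give

$$\Big\|\sum_bG^{(b)}-n\nabla\eta\Big\|_{L^2}\le cB\sigma\Big(\sum_b\ell_b^2\Big)^{1/2}+cB\sum_b\ell_bT(\ell_b).$$

By Lemma 4, $\ell T(\ell)\le\max(\ell,\sqrt{\ell m})\,T(m)\le(\ell+m)T(m)$. The last sum is thus at most $(n+mJ)T(m)$, and $\mathbf EJ\le1+n/m$. Averaging over the cuts, using (5) and the Minkowski and Jensen inequalities, we get

$$\|\beta\tilde\Delta-\nabla\eta\|_{L^2}\le cB\left(\sigma\sqrt{m/n}+T(m)\right).$$

We can remove the factor $\beta$, because $\beta\ge1/2$ and $(1-\beta)\|\nabla\eta\|\le cB\sigma/m\le cBT(m)$.

Finally, $\tilde\Delta-\Delta=(\bar R-\eta)\bar z$. Lemma 9 gives $\|\bar R-\eta\|_{L^4}\le c\sigma/\sqrt n$. The vector $n\bar z$ is a sum of at most $n$ martingale differences, each of norm at most $Bm$. Burkholder's inequality in Hilbert space [4] states that $\|\sum_i D_i\|_{L^4}\le3\|(\sum_i\|D_i\|^2)^{1/2}\|_{L^4}$ for martingale differences $D_i$, so $\|\bar z\|_{L^4}\le3Bm/\sqrt n$. Hence

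$$\|\tilde\Delta-\Delta\|_{L^2}\le cB\sigma m/n\le cB\sigma\sqrt{m/n}.\qquad\square$$

Without the baseline, the same proof gives the same bound with an extra term $|\eta|Bm/\sqrt n$. For an ergodic chain, letting $n\to\infty$ shows that

$$\|\nabla_\beta\eta-\nabla\eta\|\le cB\,T\!\left(\frac1{1-\beta}\right).$$

This decays more slowly in $1-\beta$ than Theorem 21 of [1], but it involves neither the number of states nor their mixing time.

Suppose now that the rewards lie in an interval of length $C$, and that for every $\theta$ the equation $r-\eta=h-Ph$ has a solution (a *bias vector*) with $\operatorname{sp}(h)\le C\tau/2$. Since $V_k=k\eta+h-P^kh$, Assumption 3 holds with

$$H(t)=C\min(t,\tau),\qquad \tau\ge1. \tag{6}$$

For this profile, $2C\sqrt\tau\le\sigma\le4C\sqrt\tau$, and $T(m)\le2C\tau/\sqrt m$, with equality for $m\ge\tau$.

**Corollary 11.** *Under Assumptions 1 and 3 with the profile (6), if $n\ge4\tau$ and $m=\sqrt{\tau n}$, then*

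$$\left(\mathbf E\|\Delta-\nabla\eta\|^2\right)^{1/2}\le cBC\,\tau^{3/4}n^{-1/4}.$$

*For $H(t)=Ct^\gamma$ with fixed $0<\gamma<1/2$, the choice $m=n^{1/(2-2\gamma)}$ gives error $O\big(BCn^{-(1-2\gamma)/(4-4\gamma)}\big)$.*

The best $m$ depends on $H$. However, $m=\sqrt n$ gives a uniformly consistent estimate for every profile with $\sigma<\infty$, and gives error $O(BC\tau n^{-1/4})$ for (6).

Notice that other values of $\theta$ enter the proof of Theorem 10 only through Theorem 7. If Assumption 3 holds only within distance $\delta$ of $\theta$, we can apply that theorem to the one-parameter classes $s\mapsto\mu(\theta+\delta\sin(s/\delta)v,\cdot)$, for unit vectors $v$. By the chain rule, these satisfy Assumption 1 with constant $B+1/\delta$. So Theorem 10 holds at $\theta$ with $B+1/\delta$ in place of $B$.

## 6 LOWER BOUND

An *$n$-query procedure* knows the state space and the reward function. It adaptively names $n$ state–control pairs, receives a sample of the next state for each, and returns an estimate $\hat\Delta$. This includes every algorithm that follows one path of length $n$, however it chooses its controls.

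**Theorem 12.** *Let $H$ be a profile with $\sigma<\infty$, and let $n\ge2$. There are two POMDPs with the same states and rewards which, under the logistic policy, are ergodic for all $\theta$, satisfy Assumption 3, and have the following property. Every $n$-query procedure satisfies, on at least one of them,*

$$\Pr\left(|\hat\Delta-\eta'(0)|\ge cB\rho_n\right)\ge\frac13 ,$$

*where $\rho_n$ is defined in (1). If $\sigma=\infty$, the same holds with any prescribed number in place of $cB\rho_n$.*

Together with Theorem 10, this shows that the minimax root mean squared error is $B\rho_n$, up to absolute constants.

The construction uses the fact that a majority of $k$ votes amplifies a small bias by a factor of order $\sqrt k$ (see [16]). Majorities of past controls set the bias of a coin, which is too small to detect. The reward then amplifies this bias a second time. The first lemma allocates the profile among windows of different lengths, and the second describes the second amplifier.

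**Lemma 13.** *For dyadic $p\le q$, there are weights $w_k\ge0$, indexed by dyadic $k\in[p,q]$, such that $\sum_kw_k\min(t,k)\le H(t)$ for all $t\ge0$, and*

$$\sum_kw_k=\frac{H(p)}p,\qquad \sum_kw_kk=H(q),\qquad \sum_kw_k\sqrt k\ge\frac18\int_p^q\frac{H(t)}{t^{3/2}}\,dt .$$

*Proof.* Let $\tilde H$ interpolate $H$ linearly at $0,p,2p,4p,\dots,q$, and be constant beyond $q$. It is concave and at most $H$. It equals $\sum_kw_k\min(t,k)$, where $w_k$ is the drop in its slope at $k$. The two equalities express its initial slope and its final value. On $[p,q]$ we have $\tilde H\ge H/2$, since $H(2k)\le2H(k)$. The last claim follows from $\int_0^\infty\min(t,k)t^{-3/2}dt=4\sqrt k$. □

**Lemma 14.** *Let $\phi_k(x)=\mathbf E\sin\big((\xi_1+\dots+\xi_k)/\sqrt k\big)$, where the $\xi_i=\pm1$ are independent with means $x_i$. Then $\phi_k$ is odd, and whenever $\max_j|x_j|\le1/(2\sqrt k)$,*

$$\frac1{8\sqrt k}\le\frac{\partial\phi_k}{\partial x_i}\le\frac1{\sqrt k}.$$

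*Proof.* With $\omega=1/\sqrt k$, we have $\phi_k(x)=\operatorname{Im}\prod_j(\cos\omega+\mathrm ix_j\sin\omega)$. This is odd, and

$$\frac{\partial\phi_k}{\partial x_i}=\sin\omega\cdot\operatorname{Re}\prod_{j\ne i}(\cos\omega+\mathrm ix_j\sin\omega).$$

The modulus of the product is at most 1 and at least $(1-\omega^2/2)^k\ge1/2$. Its argument has magnitude at most $k(\omega/2)\tan\omega\le1$. The result follows from $\cos1>1/2$ and $\omega/2\le\sin\omega\le\omega$. □

*Proof.* (of Theorem 12)

*Choice of scale.* For dyadic $m$, let $\Gamma(m)=\sum_kw_k\sqrt k$, using the weights of Lemma 13 for $(p,q)=(1,m)$. Let $m$ be the least dyadic number for which

$$\frac{H(m)}m\le\frac{\Gamma(m)}{\sqrt n}. \tag{7}$$

Since $\Gamma(1)=H(1)$, this fails at 1. Since $\Gamma(m)\ge\sum_kw_kk/\sqrt m=H(m)/\sqrt m$, it holds whenever $m\ge n$. Thus $2\le m<2n$.

If $\sigma<\infty$, the failure of (7) at $m/2$ gives $\Gamma(m/2)\sqrt{m/n}\le2H(m)/\sqrt m\le T(m)$. Lemma 13 gives $\sigma\le8\Gamma(m/2)+T(m/2)$, and Lemma 4 gives $T(m/2)\le\sqrt2\,T(m)$. Hence $\sigma\sqrt{m/n}\le10T(m)$. Evaluating the expression in (1) at $\min(m,n)$ shows that

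$$\rho_n\le12\,T(m). \tag{8}$$

*The two POMDPs.* Fix a dyadic $K>m$. Let $a_k$ be the weights of Lemma 13 for $(m,K)$, and let $b_k$ be those for $(1,m)$. Set

$$\alpha=\sum_ka_k=\frac{H(m)}m,\qquad \kappa=\frac{\alpha}{4\Gamma(m)}\le\frac1{4\sqrt n}.$$

The state $X_t$ consists of the last $K$ controls and the last $m$ values $\xi_{t-m},\dots,\xi_{t-1}$ of a $\pm1$ coin. Define

$$F_t=\frac1\alpha\sum_ka_k\operatorname{sgn}(U_{t-k}+\dots+U_{t-1}),\qquad R_t=\frac14\sum_kb_k\sin\frac{\xi_{t-k}+\dots+\xi_{t-1}}{\sqrt k},$$

with $\operatorname{sgn}0=0$. A transition appends $U_t$ and a new coin $\xi_t$. The coin has mean $\kappa F_t$ in the first POMDP and $-\kappa F_t$ in the second.

Every state can be reached from every state in exactly $K$ steps, so both chains are ergodic. Given the controls, the new coins are independent. Since $|F_t|\le1$ and $\kappa\sqrt m<1/2$, Lemma 14 applies to each window of new coins.

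*Assumption 3 holds.* Run the same controls from two start states, giving sequences $F_t$ and $F'_t$. The majorities of length $k$ agree once $t\ge k$, so

$$\sum_{t<\ell}|F_t-F_t'|\le\frac2\alpha\sum_ka_k\min(\ell,k)\le\frac{2H(\ell)}\alpha .$$

Given the controls, the two expected values of the sine of length $k$ differ by at most 2 when $t<k$. By Lemma 14, they differ by at most $\kappa k^{-1/2}\sum_{i=1}^k|F_{t-i}-F'_{t-i}|$ when $t\ge k$. Summing over $t<\ell$,

$$\operatorname{sp}(V_\ell)\le\frac14\sum_kb_k\left(2\min(\ell,k)+\kappa\sqrt k\,\frac{2H(\ell)}\alpha\right)\le\frac14\left(2+\frac12\right)H(\ell)\le H(\ell).$$

*The gradients are far apart.* In the first POMDP,

$$\eta=\frac14\sum_kb_k\,\mathbf E\,\phi_k(\kappa F_{t-k},\dots,\kappa F_{t-1}),$$

where the expectation is over i.i.d. controls. Each $F_t$ is nondecreasing in every control. By Lemma 14, so is

$$\phi_k(\kappa F_{t-k},\dots,\kappa F_{t-1})-\frac{\kappa}{8\sqrt k}\sum_{i=1}^kF_{t-i},$$

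and therefore its expectation is nondecreasing in $\theta$. At $\theta=0$ the score is $BU_t/2$, so Khintchine's inequality gives

$$\frac{d}{d\theta}\mathbf EF_t\Big|_{\theta=0}=\frac B{2\alpha}\sum_ka_k\,\mathbf E|U_1+\dots+U_k|\ge\frac B{4\alpha}\sum_ka_k\sqrt k .$$

It follows that

$$\eta'(0)\ge\frac{\kappa\,\Gamma(m)}{32}\cdot\frac B{4\alpha}\sum_ka_k\sqrt k\ \ge\ 2^{-12}B\int_m^K\frac{H(t)}{t^{3/2}}\,dt .$$

If $\sigma<\infty$, then (8) shows that this is at least $cB\rho_n$ for large $K$. If $\sigma=\infty$, it can be made as large as we wish. Since $\phi_k$ is odd, the second POMDP has the opposite gradient.

*The POMDPs are hard to distinguish.* For any query, the two answer distributions differ only in one coin, whose means are $\pm x$ with $|x|\le\kappa$. Their Kullback–Leibler divergence is $x\ln\frac{1+x}{1-x}\le3\kappa^2$. By the chain rule, the divergence between the two transcripts is at most $3n\kappa^2\le3/16$. By Pinsker's inequality, the two probabilities of the event $\{\hat\Delta>0\}$ differ by less than $1/3$. So, on one of the POMDPs, the error is at least $|\eta'(0)|$ with probability at least $1/3$. □

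## 7 SMOOTHNESS OF THE AVERAGE REWARD

To use these estimates for gradient ascent, we need to know how quickly $\nabla\eta$ can change. In this section, the profile is (6). Let $t_{\rm mix}(\theta)$ be the least $t\ge1$ for which any two rows of $P(\theta)^t$ are within $\ell_1$ distance 1.

**Theorem 15.** *Under Assumptions 1 and 3 with the profile (6), if $\|\theta-\theta'\|=\delta>0$, then*

$$\|\nabla\eta(\theta)-\nabla\eta(\theta')\|\le cB^2C\tau\,\delta\,\ln\left(e+\frac1{\tau B^2\delta^2}\right).$$

*Furthermore, at any $\theta$ where $t_{\rm mix}(\theta)$ is finite,*

$$\|\nabla^2\eta(\theta)\|\le cB^2C\tau\ln\left(e+\frac{t_{\rm mix}(\theta)}\tau\right).$$

*Proof.* For dyadic $k$, (2) gives

$$\partial^2V_{2k}-2\,\partial^2V_k=(P^k-I)\,\partial^2V_k+2(\partial P^k)\,\partial V_k+(\partial^2P^k)V_k .$$

By Lemmas 5 and 8, every entry has magnitude at most $cB^2kH(k)$. Dividing by $2k$ and summing over the dyadic scales below $k$, we obtain

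$$\frac{|\partial^2V_k(x)|}k\le L_k:=cB^2C\tau\ln(e+k/\tau). \tag{9}$$

Combining this with Theorem 7 gives

$$\|\nabla\eta(\theta)-\nabla\eta(\theta')\|\le L_k\delta+cBC\tau/\sqrt k . \tag{10}$$

The first claim follows on taking the least dyadic $k\ge(B\delta)^{-2}$.

For the second, take the dyadic $k$ in $[t_{\rm mix},2t_{\rm mix})$. Then $P^k$ contracts row vectors of sum zero by a factor of at least two in $\ell_1$. In particular, the stationary distribution $\pi$ is unique and twice differentiable near $\theta$. Differentiating $\pi'=\pi'P^k$ and using Lemma 5 gives $\|\partial\pi\|_1\le2B\sqrt k$ and $\|\partial^2\pi\|_1\le14B^2k$. Since $k\eta=\pi'V_k$,

$$k\,\partial^2\eta=\pi'\partial^2V_k+2(\partial\pi)'\partial V_k+(\partial^2\pi)'V_k .$$

The first term is bounded by (9). The derivatives of $\pi$ sum to zero, so Lemma 8 and Assumption 3 bound the other two by $cB^2kC\tau$. □

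It follows that gradient ascent along a single path finds an approximately stationary policy, in a time that is independent of any mixing time. We do not claim that this time is optimal.

**Corollary 16.** *Under the conditions of Theorem 15, let $0<\epsilon\le BC\sqrt\tau$. There are choices of $L,m,n,I$ such that the iteration $\theta_{i+1}=\theta_i+\Delta_i/(2L)$, where the $\Delta_i$ come from consecutive runs of Algorithm 1, satisfies $\frac1I\sum_{i<I}\mathbf E\|\nabla\eta(\theta_i)\|^2\le4\epsilon^2$ after a total of*

$$nI=O\left(\frac{B^6C^6\tau^4}{\epsilon^6}\ln\left(e+\frac{B^2C^2\tau}{\epsilon^2}\right)\right)$$

*time steps.*

*Proof.* Choose a dyadic $k$ of order $(BC\tau/\epsilon)^2$ so that the last term of (10) is at most $\epsilon$, and let $L=L_k$. By Theorem 10, we can choose $m$ of order $k$ and $n$ of order $mB^2C^2\tau/\epsilon^2$ so that each $\Delta_i$ has conditional mean squared error at most $\epsilon^2$. By (10), for any vector $v$,

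$$\eta(\theta+v)-\eta(\theta)\ge v'\nabla\eta(\theta)-\frac L2\|v\|^2-\epsilon\|v\|\ge v'\nabla\eta(\theta)-L\|v\|^2-\frac{\epsilon^2}{2L}.$$

Hence

$$4L\big(\eta(\theta_{i+1})-\eta(\theta_i)\big)\ge\|\nabla\eta(\theta_i)\|^2-\|\Delta_i-\nabla\eta(\theta_i)\|^2-2\epsilon^2 .$$

Take expectations and sum. Since $\eta$ lies in an interval of length $C$, the choice $I=\lceil4LC/\epsilon^2\rceil$ suffices. □

Our last result shows that the span alone does not bound the curvature. It matches Theorem 15 when $K\ge2\tau^3$.

**Theorem 17.** *For every $\tau\ge1$ and dyadic $K>\tau^2$, there is a POMDP that, under the logistic policy, is ergodic with $t_{\rm mix}(\theta)\le3K$ for all $\theta$, satisfies Assumption 3 with the profile (6), and has*

$$\eta''(0)\ge cB^2C\tau\ln(K/\tau^2).$$

*Proof.* We use one component for each dyadic $k\in(\tau^2,K]$. Every component adds to the curvature at zero, but at any given $\theta$ only a few add appreciably to the span.

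*Construction.* Component $k$ stores the word $w$ of controls chosen since it was last cleared. Let $S(w)$ be the sum of its letters. Call $w$ *regular* if, for every dyadic $j$, each complete block of positions $\{ij+1,\dots,(i+1)j\}$ has a sum of magnitude at most $4(kj)^{1/4}$.

At each step the component pays $U_tS(w)/k$ and appends $U_t$ to $w$. It is then cleared if $w$ is irregular or has length $k$. In addition, with probability $1/(2K)$, all components are cleared together. The state consists of the words and the total payment at the previous step. The reward is $c_0C\tau$ times this total, where $c_0$ is a small absolute constant.

Two successive joint clearings lead to the state with empty words and zero payment, and that state has a self-loop. We keep only the states reachable from it, so the chain is ergodic. Two copies that use the same controls and joint clearings agree one step after the first joint clearing. Since $(1-1/(2K))^{2K}<1/2$, we have $t_{\rm mix}\le2K+1$.

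*Span.* A stored word splits into blocks of distinct dyadic lengths, so $|S(w)|\le26\sqrt k$. The total payment therefore has magnitude at most $c/\tau$.

Let $s=\tanh(B\theta/2)$ and $q=|s|\sqrt k$. Each payment of component $k$ has conditional mean $sS(w)/k$, of magnitude at most $26q/k$. Let $v_\ell(w)$ be the expected sum of its next $\ell$ payments, and let $D$ be the largest expected time to its next clearing. Stopping at that clearing, and using $|v_\ell(\emptyset)-v_{\ell-i}(\emptyset)|\le26qi/k$, gives

$$|v_\ell(w)-v_\ell(\emptyset)|\le52\,qD/k .$$

Always $D\le k$. If $q\ge8$, let $j$ be the least dyadic number that is at least $16kq^{-4/3}$. Then $j\le\min(k,32kq^{-4/3})$ and $|s|j\ge8(kj)^{1/4}$. By Chebyshev's inequality, a fresh block of length $j$ violates regularity with probability at least $15/16$, so $D\le3j$.

In all cases, $\operatorname{sp}(v_\ell)\le c\min(q,q^{-1/3})$. The sum of these bounds over dyadic $k$ is at most an absolute constant, whatever the value of $s$. So for small $c_0$ we have $\operatorname{sp}(r)\le C$ and $\operatorname{sp}(V_\ell)\le C\tau$, which gives the profile (6).

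*Curvature.* Let $N\le k$ be the time between clearings of component $k$, and let $S_t$ be the sum of the first $t$ controls after a clearing. By the renewal reward theorem, the average payment of this component is

$$f_k(s)=\frac{s}{k\,\mathbf E_sN}\sum_{t<k}\mathbf E_s[S_t\,;N>t].$$

At $s=0$, each term of the sum vanishes by symmetry, and its derivative is $\mathbf E_0[S_t^2\,;N>t]$.

At $s=0$, Hoeffding's inequality shows that the first $t<k$ controls form an irregular word with probability at most $\sum_{i\ge0}2^{i+1}\exp(-8\cdot2^{i/2})<1/100$. Since $\mathbf E_0S_t^4\le3t^2$, the Cauchy–Schwarz inequality shows that these words contribute less than $t/2$ to $\mathbf E_0S_t^2=t$. Independently, with probability at least $1/2$, there is no joint clearing in these $t$ steps. Thus $\mathbf E_0[S_t^2\,;N>t]\ge t/4$, and

$$f_k'(0)=0,\qquad f_k''(0)\ge\frac2{k^2}\sum_{t<k}\frac t4\ge\frac18 .$$

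There are at least $\log_2(K/\tau^2)$ components, and $ds/d\theta=B/2$ at zero. Summing over the components gives the result. □
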